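\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.04in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal C}
\newcommand{\Pcode}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dtwo}{D^{L_2}}
\newcommand{\Adj}{\mathsf A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{Proximity To Perfect Codes From Quadratic Discrepancy\\
In Hamming Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grishin and Zabokritskiy bounded the tiling defect of a code by the excess of
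its quadratic ball discrepancy over that of a perfect code. They asked whether
a small defect forces the code to be close to some perfect code. We answer this
question at radius one, for every fixed alphabet size $q$ and all large lengths
$n$. If the defect $\Phi$ is at most $e^{cn}$, with $c=c(q,\varepsilon)>0$,
then the code differs from a perfect code in at most $(1+\varepsilon)\Phi/V$
words, where $V$ is the size of a ball. Over prime-power alphabets, an
exponential restriction on $\Phi$ is necessary. We use this to strengthen the
discrepancy inequality at large lengths. For $q\leq4$ we obtain a nonlinear
inequality that determines the order of the gap between perfect and nonperfect
codes. For $q\geq5$ we raise the known coefficient by an exponential factor
when $\Phi\leq e^{cn}$. We also show that the known linear coefficient is
optimal at binary and at long ternary Hamming parameters, and we raise both
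Golay coefficients to within three percent of their optimal values.
\end{abstract}

\section{Introduction}

The balls around the words of a perfect code tile Hamming space. Barg
\cite{Barg} showed that binary perfect codes also minimize the total quadratic
ball discrepancy among codes of their size, and Zabokritskiy \cite{Z} proved
this for all alphabets. Grishin and Zabokritskiy \cite{GZ} then showed that a
code of nearly minimal discrepancy has few holes and overlaps. Here we study
whether such a code must come from a perfect code by changing a few words.

Let $G$ be an alphabet of size $q\geq2$ and let $\C\subseteq G^n$ have $N$
words. Denote by $B(x,t)$ the Hamming ball of radius $t$ about $x$, and by
$V_t$ its size. The discrepancy and the tiling defect at radius $e$ are
\[
 \Dtwo(\C)\triangleq\sum_{t=0}^n\sum_{x\in G^n}
 \left(\frac{|\C\cap B(x,t)|}N-\frac{V_t}{q^n}\right)^2,
 \qquad
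 \Phi_e(\C)\triangleq\sum_{x\in G^n}\bigl(|\C\cap B(x,e)|-1\bigr)^2 .
\]
The main theorem of \cite{GZ} gives, for each nontrivial perfect
$e$-error-correcting code $\Pcode$, an explicit $\sigma>0$ such that
\begin{equation}
\label{eq:linear}
 \Dtwo(\C)-\Dtwo(\Pcode)\geq\sigma\,\frac{\Phi_e(\C)}{N^2}
 \qquad\text{whenever }|\C|=|\Pcode|=N.
\end{equation}
A quantum analogue was later proved in \cite{Zq}. Two of the questions left in
\cite[Section~8]{GZ} are whether a small defect forces $\C$ to be close in
symmetric difference to some perfect code, and what the best coefficients are.

The difficulty in the first question is that the perfect code has to be found.
Hamming parameters in general admit a great many perfect codes, and over
non-prime-power alphabets their existence is open. We construct the code from
the numbers of words of $\C$ in large subcubes. These numbers first give a
\emph{signed tiling}, meaning an integer-valued function with sum one on every
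radius-one ball. We then prove that a signed tiling either is the indicator of
a perfect code or takes values outside $\{0,1\}$ at exponentially many points.

The closest earlier rigidity statements concern exact solutions. Two distinct
perfect one-error codes differ in exponentially many words; see \cite{EV} for
the binary case and \cite{VV} for supports of eigenfunctions in general. Such
bounds make a nearby perfect code unique, but do not supply one. Our examples
use the switching components of \cite{EV,PV}, and our Golay bounds use
Delsarte's method \cite{Delsarte} in the way it is used in \cite{GZ}.

\paragraph{Results and their scope}
In the first three items the radius is one, $q$ is fixed, and $n$ is large.
\begin{enumerate}
\item A code with $\Phi_1\leq e^{cn}$ is within $(1+\varepsilon)\Phi_1/V_1$
words of a perfect code. No assumption is made on its size, on the arithmetic
of $q$ and $n$, or on the existence of perfect codes. For prime powers $q$, the
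range $e^{cn}$ is optimal up to the value of $c$.
\item For $q\leq4$, inequality \eqref{eq:linear} holds for every competitor
with $\sigma$ replaced by $cq^n/\bigl(n\log^2(2+\Phi_1/V_1)\bigr)$. The
coefficient of \cite{GZ} is $O(q^nn^{-3/2})$. It follows that the least
positive excess has order exactly $q^n/N^2$.
\item For $q\geq5$, the coefficient of \cite{GZ} can be multiplied by $e^{cn}$
for competitors with $\Phi_1\leq e^{cn}$.
\item Among coefficients independent of $\C$, the one-error coefficient of
\cite{GZ} is optimal for $q=2$, and for $q=3$ and large $n$. Its two Golay
coefficients are not optimal, and we increase both.
\end{enumerate}
We do not compute $c$ or the threshold on $n$. We also leave unchanged the
coefficients of \cite{GZ} for repetition codes, which are already sharp, and
for two-error parameters with $q\geq4$, of which no instance is known.

\paragraph{Organization}
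Section~\ref{sec:main} states the theorems and Section~\ref{sec:inputs} gathers
the spectral tools. Section~\ref{sec:rigidity} constructs the nearby perfect
code. Section~\ref{sec:stability} proves the one-error discrepancy bounds and
their sharpness, and Section~\ref{sec:golay} treats the Golay parameters.
Section~\ref{sec:consequences} deduces the gap estimates. Two computations are
placed in appendices.

\section{The distance to a perfect code and the main results}
\label{sec:main}

Until Section~\ref{sec:golay}, a perfect code means a perfect
one-error-correcting code unless the Golay parameters are named. Put
$V\triangleq V_1=1+n(q-1)$ and
\[
 \Theta(\C)\triangleq\sum_{x\in G^n}\bigl||\C\cap B(x,1)|-1\bigr|,
 \qquad
 \dist(\C)\triangleq\min_{\Pcode\text{ perfect}}|\C\mathbin\triangle\Pcode|,
\]
with $\dist(\C)=\infty$ if $G^n$ contains no perfect code. Clearly
$\Theta\leq\Phi_1$. Adding or deleting a word changes $\Theta$ by at most $V$,
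so $\Theta(\C)\leq V\dist(\C)$. Our first theorem reverses this inequality in
an exponentially long range.

\begin{theorem}[Rigidity of near-tilings]
\label{thm:rigidity}
Fix $q\geq2$ and $0<\varepsilon<1$. There are $c>0$ and $n_0$ such that, for
all $n\geq n_0$, every $\C\subseteq G^n$ satisfies
\[
 \Phi_1(\C)\geq\Theta(\C)\geq
 \min\bigl\{(1-\varepsilon)V\dist(\C),\ e^{cn}\bigr\}.
\]
\end{theorem}

Following \cite{GZ}, call $(q,n)$ \emph{admissible} if $n\geq3$ and both
$N\triangleq q^n/V$ and $k\triangleq V/q$ are integers. For $q\leq4$ these are
exactly the Hamming parameters. Let
$d\nu(y)\triangleq dy/(\pi\sqrt{y(4-y)})$ on $[0,4]$. The spectral weights of
\cite[Proposition~3.3]{GZ} are
\begin{equation}
\label{eq:W}
 W(w)\triangleq\int\bigl(q^2-(q-1)y\bigr)^{n-w}y^{w-1}\,d\nu(y)
 \qquad(1\leq w\leq n).
\end{equation}
For admissible parameters and $|\C|=N$, define
\begin{gather*}
 \Delta(\C)\triangleq\Dtwo(\C)-\frac{V-1}{q^n}W(k),\qquad
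 a\triangleq W(k-1)-W(k),\\
 \eta\triangleq\min_{w\notin\{k-1,k\}}
 \frac{W(w)-W(k)+a(w-k)}{(w-k)(w-k+1)},\qquad
 \sigma_{n,q}\triangleq\frac{\min\{a,\eta\}}{q^2}.
\end{gather*}
Perfect codes have $\Delta=0$. The strongest one-error form of
\eqref{eq:linear} in \cite[Theorem~4.2 and Proposition~4.3]{GZ} states that
$\sigma_{n,q}\geq1$ and that every $N$-word code satisfies
\begin{equation}
\label{eq:GZ}
 N^2\Delta(\C)\geq\sigma_{n,q}\Phi_1(\C).
\end{equation}

\begin{theorem}[Geometric and nonlinear stability]
\label{thm:main}
Fix $q\geq2$ and $0<\varepsilon<1$. There are $c>0$ and $n_0$ such that the
following hold whenever $(q,n)$ is admissible, $n\geq n_0$, and
$\C\subseteq G^n$ has $N$ words.
\begin{enumerate}
\item[(i)] $N^2\Delta(\C)\geq
 \sigma_{n,q}\min\{(1-\varepsilon)V\dist(\C),\,e^{cn}\}$.
\item[(ii)] If $q\leq4$, then
\[
 N^2\Delta(\C)\geq c\,\frac{q^n}{n}\,
 \frac{\Phi_1(\C)}{\log^2\bigl(2+\Phi_1(\C)/V\bigr)}.
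\]
\item[(iii)] If $q\geq5$ and $\Phi_1(\C)\leq e^{cn}$, then
$N^2\Delta(\C)\geq e^{cn}\sigma_{n,q}\Phi_1(\C)$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:size} below, part (ii) improves \eqref{eq:GZ} by an unbounded
factor when $\log\Phi_1=o(n^{1/4})$. The next theorem shows that for $q=2,3$ an
improvement at large lengths has to depend on the code. It also shows that the
cutoff $e^{cn}$ cannot be dropped from Theorem~\ref{thm:rigidity} when $q$ is a
prime power, or from Theorem~\ref{thm:main}(i) when $q=2$, even at the cost of
a subexponential factor.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $q$ be a prime power and $n=(q^m-1)/(q-1)$ with $m\geq2$, so that
$k=q^{m-1}$.
\begin{enumerate}
\item[(i)] If $q=2$, or if $q=3$ and $m$ is sufficiently large, then some
nonperfect $N$-word code attains equality in \eqref{eq:GZ}.
\item[(ii)] If $m\geq3$, then some $N$-word code satisfies
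\[
 0<\Phi_1(\C)\leq2Vq^{k-k/q},\qquad
 \dist(\C)\geq\frac{2^{k/q}-2}{2V}\,\Phi_1(\C).
\]
\item[(iii)] If $q=2$ and $m\geq3$, then some nonperfect $N$-word code
satisfies $N^2\Delta(\C)\leq2^{n-k/4}\dist(\C)$.
\end{enumerate}
\end{theorem}

For the ternary and binary Golay parameters, \cite{GZ} obtains the coefficients
$274/9\approx30.44$ and $4136/25=165.44$.

\begin{theorem}[Golay coefficients]
\label{thm:golay}
Let $\sigma^*$ be the largest constant for which \eqref{eq:linear} holds. Then
\[
 \frac{104}3\leq\sigma^*\leq\frac{107}3\ \text{ if }(q,n,e)=(3,11,2),
 \qquad
 192.3\leq\sigma^*\leq194.8\ \text{ if }(q,n,e)=(2,23,3).
\]
\end{theorem}

\section{Spectral inputs}
\label{sec:inputs}

Norms and inner products of functions on $G^n$ use counting measure. Asymptotic
notation refers to $n\to\infty$ with $q$ fixed, and logarithms are natural
unless a base is shown. Write $x\sim y$ if the Hamming distance $d(x,y)$ is
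one. Let $\Adj$ be the adjacency operator and $L\triangleq I+\Adj$. A signed
tiling is a function $F:G^n\to\mathbb Z$ with $LF=1$.

Let $\Pi_w$ be the orthogonal projection onto the eigenspace on which $L$ acts
as $V-qw$, for $0\leq w\leq n$. At admissible parameters,
\cite[Proposition~3.2]{GZ} gives
\begin{equation}
\label{eq:parseval}
 N^2\Delta(\C)=\sum_{w\geq1}\bigl(W(w)-W(k)\bigr)\|\Pi_w\one_\C\|_2^2,\qquad
 \Phi_1(\C)=\sum_{w\geq1}q^2(w-k)^2\|\Pi_w\one_\C\|_2^2 .
\end{equation}

\begin{lemma}[Size of the linear coefficient]
\label{lem:size}
Let $n\to\infty$ through admissible lengths.
\begin{enumerate}
\item[(a)] For $q=2,3$, $W(k)\asymp q^nn^{-1/2}$ and
$\sigma_{n,q}\asymp q^nn^{-3/2}$. Moreover, $\sigma_{n,q}=a/q^2$ for all
admissible $n$ if $q=2$, and for all large admissible $n$ if $q=3$.
\item[(b)] For $q=4$, $W(k)\asymp q^nn^{-1/4}$ and
$\sigma_{n,q}\asymp q^nn^{-7/4}$.
\item[(c)] For $q\geq5$, there is $c_0>0$ such that $W(k)$ and $\sigma_{n,q}$
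are eventually at most $q^ne^{-c_0n}$.
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:size}.

A subcube of codimension $s$ is obtained by fixing the symbols in $s$
coordinates. We write $f(Q)\triangleq\sum_{x\in Q}f(x)$, and call $f$
\emph{$s$-null} if $f(Q)=0$ for all subcubes of codimension at most $s$. For a
set $X$ of $s$ coordinates, let $f_X:G^X\to\R$ list the sums of $f$ over the
subcubes that fix $X$. Then
\begin{equation}
\label{eq:marginal}
 (Lf)_X=L_sf_X,\qquad L_s\triangleq\bigl(1+(q-1)(n-s)\bigr)I+\Adj^{(s)},
\end{equation}
where $\Adj^{(s)}$ is the adjacency operator of $G^X$. The following facts are
standard; compare \cite{FP,VV}.

\begin{lemma}[Null functions]
\label{lem:null}
A nonzero $s$-null function has at least $2^{s+1}$ points in its support. If
$k=V/q$ is an integer and $Lf=0$, then $f$ is $(k-1)$-null.
\end{lemma}

\begin{proof}
A nonzero function with sum zero has two support points. If $s\geq1$, fixing a
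coordinate in which they differ gives two nonzero $(s-1)$-null restrictions,
and induction applies. For the second claim, the least eigenvalue of $L_s$ is
$q(k-s)$, which is positive for $s<k$.
\end{proof}

We identify a word with the vector in $\R^{qn}$ whose $(i,b)$ entry is
$\one_{\{x_i=b\}}$, and write $|\cdot|$ for the Euclidean norm. Then $|x|^2=n$.
For fixed $x$, the vectors $y-x$ with $y\sim x$ have squared norm $2$. Two of
them have inner product $1$ if they change the same coordinate and $0$
otherwise. In particular, their Gram matrix has norm $q$.

Bounds such as \eqref{eq:small-A} below are well known; see \cite{BLL}. We also
need the vector-valued version \eqref{eq:small-grad}.

\begin{lemma}[Functions of small support]
\label{lem:small}
Let $f:G^n\to\R$ vanish outside a nonempty set $S$, and let $J$ be an
orthogonal projection of $\R^{qn}$. Then
\begin{align}
 \|\Adj f\|_2^2&\leq4q^2n\,(1+\log|S|)\,\|f\|_2^2,\label{eq:small-A}\\
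 \sum_x\Bigl|J\sum_{y\sim x}f(y)(y-x)\Bigr|^2
 &\leq4q^4\,(\tr J+\log|S|)\,\|f\|_2^2.\label{eq:small-grad}
\end{align}
\end{lemma}

\begin{proof}
Assume $\|f\|_2=1$. Let $Y_i$ act on coordinate $i$ by a Hermitian $q\times q$
matrix with zero diagonal and norm at most $q$. Let $\Sigma$ be a real
symmetric $n\times n$ matrix with $0\preceq\Sigma\preceq I$. We claim that
\begin{equation}
\label{eq:quadratic}
 \sum_{i,j}\Sigma_{ij}\langle Y_if,Y_jf\rangle\leq4q^2(\tr\Sigma+\log|S|).
\end{equation}
Put $T\triangleq(4q^2)^{-1}\sum_{i,j}\Sigma_{ij}Y_iY_j$. The $Y_i$ commute, so
$e^T=\E\prod_ie^{\zeta_iY_i}$, where $\zeta$ is a centered Gaussian vector with
covariance $\Sigma/(2q^2)$. A diagonal entry of $e^{\zeta_iY_i}$ is the moment
generating function at $\zeta_i$ of a centered variable in $[-q,q]$. By
Hoeffding's lemma it is at most $e^{q^2\zeta_i^2/2}$. The factors act on
different coordinates, so every diagonal entry of $e^T$ is at most
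\[
 \E e^{q^2|\zeta|^2/2}=\det(I-\Sigma/2)^{-1/2}\leq e^{\tr\Sigma}.
\]
The principal submatrix of $e^T$ on $S$ is positive definite, so its norm is at
most its trace. Jensen's inequality gives
$e^{\langle f,Tf\rangle}\leq\langle f,e^Tf\rangle\leq|S|e^{\tr\Sigma}$, which
is \eqref{eq:quadratic}.

For \eqref{eq:small-A}, let $Y_i$ be adjacency in coordinate $i$ and let all
entries of $\Sigma$ be $1/n$. For \eqref{eq:small-grad}, split the inner vector
into $q$ parts according to the symbol $b$ in the index $(i,b)$. By
Cauchy--Schwarz this costs a factor $q$. To the part indexed by $b$, apply
\eqref{eq:quadratic} with the matrix
$\bigl(\sqrt{-1}\,(\one_{\{\beta=b\}}-\one_{\{\alpha=b\}})\bigr)_{\alpha,\beta\in G}$
and with $\Sigma_{ij}=J_{(i,b),(j,b)}$. Summing over $b$ finishes the proof.
\end{proof}

\section{One-error rigidity}
\label{sec:rigidity}

We prove Theorem~\ref{thm:rigidity} in three stages. We correct $\one_\C$ to a
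signed tiling on a small set, show that the signed tiling is a perfect code,
and then count the changed words accurately. Admissibility is not assumed.

\subsection{Correction to a signed tiling}

A decision tree partitions $G^n$ into subcubes, its leaves, by repeatedly
splitting a subcube according to the symbol in one of its free coordinates. Let
$\|f\|_{[s]}$ be the maximum of $\sum_{Q\text{ a leaf}}|f(Q)|$ over all
decision trees of depth at most $s$.

\begin{lemma}[Subcube sums]
\label{lem:tree}
If $s\leq n/2$, then $\|f\|_{[s]}\leq\|Lf\|_1$ for every $f:G^n\to\R$.
\end{lemma}

\begin{proof}
The diagonal entries of $L_s$ exceed the row sums $(q-1)s$ of $\Adj^{(s)}$ by
at least one. By the Neumann series, the absolute row sums of $L_s^{-1}$ are at
most one. By symmetry, an entry of $L_s^{-1}$ depends only on the distance $j$
between its indices; call it $\lambda_j$. Thus
$\sum_j\binom sj(q-1)^j|\lambda_j|\leq1$, and \eqref{eq:marginal} gives
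\[
 f(Q)=\sum_x\lambda_{d(x,Q)}\,(Lf)(x)
\]
for every subcube $Q$ of codimension $s$. Refining a tree cannot decrease
$\sum_Q|f(Q)|$, so we may assume that all leaves have depth $s$. At each node
exactly one branch agrees with a given word $x$. Hence exactly
$\binom sj(q-1)^j$ leaves are at distance $j$ from $x$. Summing absolute values
over the leaves proves the claim.
\end{proof}

\begin{lemma}[Sparse realization]
\label{lem:realize}
Let $0<\delta\leq1$ and $\beta\triangleq\log_2(2q/\delta)$. Suppose that
$f:G^n\to\R$ has integer sums on all subcubes of codimension at most $s$, and
that $\|f\|_{[s]}\leq M$. Then there is $\tau:G^n\to\mathbb Z$ such that
$\tau-f$ is $s$-null and $|\supp\tau|\leq(1+\delta)^nM^\beta$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $s\geq0$ and $M\geq0$. If $M<1$, all the
integer sums vanish and we take $\tau=0$. If $M\geq1$ and $s=0$ or $n=0$, a
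multiple of a point mass suffices.

Otherwise, let $f_b:G^{n-1}\to\R$ be the restriction of $f$ to $x_n=b$, and put
$f'\triangleq\sum_bf_b$. The definition of the tree norm gives
\[
 \|f'\|_{[s]}\leq M,\qquad\sum_b\|f_b\|_{[s-1]}\leq M.
\]
Choose $b_0$ with the largest summand. All other summands are at most $M/2$.
Apply the induction hypothesis to $(f',s,M)$ to get $\tau'$, and to
$(f_b,s-1,M/2)$ to get $\tau_b$ for $b\neq b_0$. Put
$\tau_{b_0}\triangleq\tau'-\sum_{b\neq b_0}\tau_b$, and let $\tau$ have the
restrictions $\tau_b$. Each $\tau_b-f_b$ is $(s-1)$-null, including $b=b_0$,
and their sum is $s$-null. Therefore $\tau-f$ is $s$-null. Finally,
\[
 |\supp\tau|\leq(1+\delta)^{n-1}M^\beta\bigl(1+2(q-1)2^{-\beta}\bigr)
 \leq(1+\delta)^nM^\beta.\qedhere
\]
\end{proof}

\begin{proposition}[Signed correction]
\label{prop:correct}
Consider a sequence of codes with $n\to\infty$ and
$1\leq\Theta(\C)\leq e^{o(n)}$. For large $n$ there is a signed tiling that
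differs from $\one_\C$ at no more than $e^{o(n)}$ points.
\end{proposition}

\begin{proof}
Put $s\triangleq\lfloor n/2\rfloor$ and $f\triangleq1/V-\one_\C$. Then
$Lf=1-L\one_\C$, and Lemma~\ref{lem:tree} gives $\|f\|_{[s]}\leq\Theta(\C)$.
If $V$ did not divide $q^{n-s}$, each of $q^s$ parallel subcubes would have
$|f(Q)|\geq1/V$. This is impossible for large $n$. So $f$ has integer sums on
all subcubes of codimension at most $s$.

Apply Lemma~\ref{lem:realize} with $M=\Theta(\C)$ and with $\delta\to0$ so
slowly that $\beta\log M=o(n)$. The resulting $\tau$ has support of size at
most $e^{o(n)}$. By \eqref{eq:marginal}, the function $L\tau-Lf$ is $s$-null.
Its support has at most $V|\supp\tau|+\Theta(\C)<2^{s+1}$ points, so it
vanishes by Lemma~\ref{lem:null}. Thus $L(\one_\C+\tau)=1$.
\end{proof}

\subsection{Signed tilings with few exceptional values}

\begin{proposition}[Exceptional sets are exponentially large]
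\label{prop:signed}
For every $q\geq2$ there is $c_1>0$ with the following property for all large
$n$. If $F$ is a signed tiling of $G^n$, then
$S\triangleq\{x:F(x)\notin\{0,1\}\}$ is empty or has at least $e^{c_1n}$
points.
\end{proposition}

The function $F(F-1)$ is nonnegative and has support $S$. We show that it
vanishes by an identity of virial type. The test function comes from projecting
a noisy word onto the convex hull of $S$. The two Gaussian width estimates in
\eqref{eq:width} are familiar from constrained least squares; see
\cite{Chatterjee}.

\begin{proof}
Otherwise there is a sequence of signed tilings with $n\to\infty$,
$S\neq\emptyset$, and $\ell\triangleq1+\log|S|=o(n)$. Write $F=U+M$, where
$U\triangleq\one_{\{F=1\}}$ and $M\triangleq F\one_S$. Put
$M^-\triangleq\max\{-M,0\}$. We have $|S|\leq\|M\|_1\leq\|M\|_2^2$, and
\begin{equation}
\label{eq:LU}
 LU=1-LM\leq1+LM^-.
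\end{equation}
Call a quantity \emph{negligible} if it is $o(n)\|M\|_2^2$. All estimates below
are uniform in the words involved.

\smallskip\noindent\emph{Step 1: adjacent pairs.}
By \eqref{eq:small-A}, $\langle|M|,\Adj|M|\rangle$ is negligible. By
\eqref{eq:LU} and \eqref{eq:small-A}, so is
\[
 \langle LU,|M|\rangle\leq\|M\|_1+\|LM^-\|_2\|M\|_2 .
\]
The left side bounds $\langle U,\Adj|M|\rangle$, and it also bounds
$\langle U,\Adj U\rangle=\langle U,LU-1\rangle=-\langle LU,M\rangle$. Hence
\begin{equation}
\label{eq:adjacent}
 \sum_{y\sim y'}|F(y)F(y')|\quad\text{is negligible.}
\end{equation}

\smallskip\noindent\emph{Step 2: the test function.}
Let $P:\R^{qn}\to\R^{qn}$ be the nearest-point map onto the convex hull of $S$.
It is the gradient of $\varphi(w)\triangleq\frac12(|w|^2-|w-P(w)|^2)$. It is
Lipschitz and piecewise affine, and almost everywhere its Jacobian $J(w)$ is
the orthogonal projection onto the direction space of a face. Let $g$ be a
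standard Gaussian vector in $\R^{qn}$, and set
\[
 t\triangleq(n/\ell)^{1/4}\to\infty,\qquad
 \Psi(x)\triangleq\E\,\varphi(x+tg).
\]
Then $\nabla\Psi(x)=\E P(x+tg)$ and $\nabla^2\Psi(x)=\E J(x+tg)$. The gradient
lies in $[0,1]^{qn}$, so $|\Psi(x)-\Psi(y)|\leq1$ when $x\sim y$.

Let $y\in S$. The usual bound for a maximum of Gaussian variables gives
\[
 \E\langle P(y+tg),g\rangle\leq\E\max_{z\in S}\langle z,g\rangle
 \leq\sqrt{2n\ell}=\sqrt2\,n/t^2.
\]
By Gaussian integration by parts, the left side is $t\,\E\tr J(y+tg)$. The
nearest-point property gives $|P(y+tg)-y|^2\leq t\langle P(y+tg)-y,g\rangle$.
Therefore
\begin{equation}
\label{eq:width}
 \E\tr J(y+tg)=o(n),\qquad \E|P(y+tg)-y|^2=o(n)\qquad(y\in S).
\end{equation}

For $u\in\R^{qn}$ define the random variables
\[
 R_u\triangleq\exp\left(\frac{\langle u,g\rangle}t-\frac{|u|^2}{2t^2}\right),
 \qquad\theta_u\triangleq\int_0^1R_{su}\,ds.
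\]
For bounded measurable $h$ we have $\E h(x+u+tg)=\E[R_uh(x+tg)]$. Also
$R_{u+u'}=R_uR_{u'}$ for orthogonal $u,u'$, and $\E\theta_u=1$. When $|u|^2=2$,
the laws of $\theta_u$ and $R_u^{1/2}$ depend only on $t$, and both variables
tend to $1$ in $L^2$.

Let $y\in S$, $x\sim y$, and $u=x-y$. Since $\langle y,u\rangle=-1$,
integration of $\nabla\Psi$ along the edge gives
\[
 \Psi(y)-\Psi(x)=1-\E\bigl[\theta_u\langle P(y+tg)-y,u\rangle\bigr].
\]
Sum this over $x\sim y$. By Cauchy--Schwarz, the bound $q$ on the Gram matrix,
and \eqref{eq:width}, the expectations add up to $o(n)$. Thus
\begin{equation}
\label{eq:Gamma}
 \Gamma(y)\triangleq\sum_{x\sim y}\bigl(\Psi(y)-\Psi(x)\bigr)=V+o(n)
 \qquad(y\in S).
\end{equation}

\smallskip\noindent\emph{Step 3: the quadratic identity.}
For $y\in B(x,1)$, the equation $(LF)(x)=1$ gives
\[
 F(y)\bigl(F(y)-1\bigr)=-\sum_{y'\in B(x,1)\setminus\{y\}}F(y)F(y').
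\]
Multiply by $\Psi(y)-\Psi(x)$ and sum over $x$ and $y$:
\begin{equation}
\label{eq:virial}
 \sum_{y\in S}M(y)\bigl(M(y)-1\bigr)\Gamma(y)
 =\sum_x\sum_{\substack{y,y'\in B(x,1)\\y\neq y'}}
 \bigl(\Psi(x)-\Psi(y)\bigr)F(y)F(y').
\end{equation}
The terms with $y\sim y'$ are negligible by \eqref{eq:adjacent}, since such a
pair lies in $q$ balls. An unordered pair $\{y,y'\}$ at distance two has two
common neighbors, $x$ and $x'=y+y'-x$. Its four terms add up to
$2\Omega(y,y')F(y)F(y')$, where
\[
 \Omega(y,y')\triangleq\Psi(x)+\Psi(x')-\Psi(y)-\Psi(y').
\]
For $y\sim x$ consider the random vector
\[
 v_{x,y}\triangleq\theta_{y-x}\,J(x+tg)(y-x),
\]
and give random vectors the norm $\|v\|^2\triangleq\E|v|^2$. If $y,y'\sim x$
and $d(y,y')=2$, then $u=y-x$ and $u'=y'-x$ are orthogonal. Since $J$ is an
orthogonal projection,
\[
 \Omega(y,y')=\int_0^1\!\!\int_0^1
 \bigl\langle u,\nabla^2\Psi(x+su+s'u')u'\bigr\rangle\,ds\,ds'
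 =\E\langle v_{x,y},v_{x,y'}\rangle.
\]
We have $\|v_{x,y}\|^2\leq2+o(1)$. By \eqref{eq:adjacent}, including the
adjacent pairs in the resulting quadratic form has a negligible effect. So, up
to a negligible error, the right side of \eqref{eq:virial} equals
\[
 \frac12\sum_x\Bigl(\Bigl\|\sum_{y\sim x}F(y)v_{x,y}\Bigr\|^2
 -\sum_{y\sim x}F(y)^2\|v_{x,y}\|^2\Bigr).
\]
Put $p_x\triangleq\sum_{y\sim x}U(y)v_{x,y}$ and
$m_x\triangleq\sum_{y\sim x}M(y)v_{x,y}$. The last expression is at most
\begin{equation}
\label{eq:three}
 \frac12\sum_x\Bigl(\|p_x\|^2-\sum_{y\sim x}U(y)\|v_{x,y}\|^2\Bigr)
 +\sum_x\|p_x\|\,\|m_x\|+\frac12\sum_x\|m_x\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: the last sum in \eqref{eq:three}.}
Define $m_x'$ like $m_x$, with $R_{y-x}^{1/2}$ in place of $\theta_{y-x}$. By
the Gram matrix bound,
\[
 \sum_x\|m_x-m_x'\|^2
 \leq q\sum_x\sum_{y\sim x}M(y)^2\,\E\bigl(\theta_{y-x}-R_{y-x}^{1/2}\bigr)^2,
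\]
which is negligible. Let $\gamma_x$ be the density of $x+tg$. At the point
$w=x+tg$ we have $R_{y-x}=\gamma_y(w)/\gamma_x(w)$. Apply
\eqref{eq:small-grad}, for each fixed $w$, to the function
$y\mapsto M(y)\gamma_y(w)^{1/2}$:
\begin{align*}
 \sum_x\|m_x'\|^2
 &=\int\sum_x\Bigl|J(w)\sum_{y\sim x}M(y)\gamma_y(w)^{1/2}(y-x)\Bigr|^2dw\\
 &\leq4q^4\sum_{y\in S}M(y)^2\bigl(\E\tr J(y+tg)+\ell\bigr).
\end{align*}
This is negligible by \eqref{eq:width}. Hence so is $\sum_x\|m_x\|^2$.

\smallskip\noindent\emph{Step 5: the other two sums.}
Let $n_x\triangleq(\Adj U)(x)$ be the number of neighbors of $x$ at which
$F=1$. Let $\alpha_x\leq qn_x$ be the number of ordered adjacent pairs among
them. The sum $\sum_x\alpha_x$ is negligible by \eqref{eq:adjacent}, and
$n_x-1\leq(LM^-)(x)$ by \eqref{eq:LU}. Since $J$ is a contraction,
\[
 \|p_x\|^2\leq(1+o(1))(2n_x+\alpha_x).
\]
Only neighbors of $S$ have $m_x\neq0$. The sum of $\|p_x\|^2$ over these points
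is $O(V|S|+V\|M^-\|_1)=O(n)\|M\|_2^2$. By Step~4 and Cauchy--Schwarz, the
middle sum in \eqref{eq:three} is negligible.

If $n_x\geq1$, then $\sum_{y\sim x}U(y)\|v_{x,y}\|^2\geq\|p_x\|^2/n_x$, and so
\[
 \|p_x\|^2-\sum_{y\sim x}U(y)\|v_{x,y}\|^2
 \leq\Bigl(1-\frac1{n_x}\Bigr)\|p_x\|^2
 \leq(1+o(1))\bigl(2(LM^-)(x)+\alpha_x\bigr).
\]
If $n_x=0$, the left side is zero. Thus the first term of \eqref{eq:three} is
at most $V\|M^-\|_1$ plus a negligible quantity.

\smallskip
Combining these estimates with \eqref{eq:Gamma} and \eqref{eq:virial} gives
\[
 V\sum_{y\in S}\Bigl(M(y)\bigl(M(y)-1\bigr)-M^-(y)\Bigr)\leq o(n)\|M\|_2^2 .
\]
The summand equals $M(y)^2$ when $M(y)\leq-1$, and is at least $M(y)^2/2$ when
$M(y)\geq2$. Since $V>n$ and $M\neq0$, this is a contradiction.
\end{proof}

\subsection{Completion of the rigidity theorem}

The last ingredient adapts the halving argument behind the edge-isoperimetric
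inequality of the cube.

\begin{lemma}[Small modifications of a perfect code]
\label{lem:expand}
If $\Pcode$ is perfect and $D\triangleq|\C\mathbin\triangle\Pcode|\geq1$, then
\[
 \Theta(\C)\geq D\bigl(V-2-4(q-1)\log_2D\bigr).
\]
\end{lemma}

\begin{proof}
Put $T_+\triangleq\C\setminus\Pcode$, $T_-\triangleq\Pcode\setminus\C$, and
$T\triangleq T_+\cup T_-$. Let $X$ be the set of points within distance one of
both $T_+$ and $T_-$. Since $L\one_{T_-}\leq1$,
\[
 \Theta(\C)=\|L\one_{T_+}-L\one_{T_-}\|_1=VD-2|X|.
\]
Given $y\in T$, reveal its coordinates in increasing or in decreasing order.
Call $i$ \emph{light} for $y$ if, in one of the two orders, revealing $y_i$
reduces the number of consistent words of $T$ by a factor of at least two. Each
word has at most $2\log_2D$ light coordinates. If two words of $T$ differ in
coordinate $i$ and in at most one other, then $i$ is their first difference in
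one of the orders. It is therefore light for at least one of them.

Let $x\in X\setminus T_-$. Take $z\in T_-$ and $y\in T_+$ within distance one
of $x$, and let $i$ be the coordinate in which $x$ and $z$ differ. Then
$y_i\neq z_i$, since otherwise $y=z$. Charge $x$ to one of the pairs $(z,i)$
and $(y,i)$ for which $i$ is light.

A pair $(z,i)$ is charged at most $q-1$ times. The same holds for a pair
$(y,i)$. Indeed, $z$ is the unique word of $\Pcode$ covering the word obtained
from $y$ by replacing $y_i$ with $z_i$, so there are at most $q-1$ choices of
$z$. If $d(y,z)=2$, then $z$ determines $x$. If some choice has $d(y,z)=1$,
then it covers the whole line through $y$ in direction $i$ and is the only
choice, which leaves $q-1$ possibilities for $x$. Hence
$|X|\leq D+2(q-1)D\log_2D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
If the theorem fails, there is a sequence of codes with $n\to\infty$,
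$\Theta(\C)\leq e^{o(n)}$, and $\Theta(\C)<(1-\varepsilon)V\dist(\C)$. None of
them is perfect, so $\Theta(\C)\geq1$. For large $n$,
Proposition~\ref{prop:correct} gives a signed tiling that agrees with
$\one_\C$ outside $e^{o(n)}$ points. By Proposition~\ref{prop:signed}, it is
the indicator of a perfect code $\Pcode$. As
$\log|\C\mathbin\triangle\Pcode|=o(n)$, Lemma~\ref{lem:expand} yields
$\Theta(\C)\geq(1-o(1))V\dist(\C)$, a contradiction.
\end{proof}

\section{One-error stability}
\label{sec:stability}

In this section $(q,n)$ is admissible and $|\C|=N$.

\subsection{The nonlinear estimates}

Once a nearby tiling is available, the excess can be computed from the
difference alone. For $\tau:G^n\to\R$ put
\[
 H_\tau(\rho)\triangleq\sum_{x,x'}\tau(x)\tau(x')\rho^{d(x,x')}
 =\sum_w\bigl(1+(q-1)\rho\bigr)^{n-w}(1-\rho)^w\|\Pi_w\tau\|_2^2 .
\]
Let $F$ be a signed tiling and $\tau=\one_\C-F$. Then $\Pi_0\tau=0$, and
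$\Pi_w\tau=\Pi_w\one_\C$ for $w\notin\{0,k\}$. Equations \eqref{eq:W} and
\eqref{eq:parseval} therefore give
\begin{equation}
\label{eq:energy}
 N^2\Delta(\C)=q^{n-1}\int\frac{H_\tau(\rho)}{1-\rho}\,d\nu(y)
 -W(k)\|\tau\|_2^2,\qquad\rho=1-\frac yq.
\end{equation}
The integrand is nonnegative, because $1-4/q\geq-1/(q-1)$.

\begin{lemma}[Energy of an integer function]
\label{lem:energy}
If $\tau:G^n\to\mathbb Z$ has support of size $D\geq1$ and $0\leq\rho<1$, then
$H_\tau(\rho)\geq D(1-\rho)^{\log_2D}$.
\end{lemma}

\begin{proof}
The claimed bound is $D^\alpha$, where $2^\alpha=2(1-\rho)$ and $\alpha\leq1$.
We use induction on $n$; the case $n=0$ is clear. The restrictions $\tau_b$ to
$x_n=b$ satisfy
\[
 H_\tau=(1-\rho)\sum_bH_{\tau_b}+\rho H_{\sum_b\tau_b}.
\]
If only one restriction is nonzero, we are done. Otherwise let
$D_1\geq D_2\geq\cdots$ be the nonzero support sizes.

If $\alpha\leq0$, convexity and monotonicity give
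$(1-\rho)(D_1^\alpha+D_2^\alpha)\geq2(1-\rho)(D/2)^\alpha=D^\alpha$. If
$\alpha>0$ and $D_1\leq D/2$, then
$(1-\rho)\sum_jD_j^\alpha\geq(1-\rho)D(D/2)^{\alpha-1}=D^\alpha$. In the
remaining case put $D'\triangleq D-D_1<D/2$. The support of $\sum_b\tau_b$ has
at least $D-2D'$ points, so
\[
 H_\tau\geq(1-\rho)\bigl((D-D')^\alpha+(D')^\alpha\bigr)+\rho(D-2D')^\alpha.
\]
The right side is concave in $D'\in[0,D/2]$ and equals $D^\alpha$ at both ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each assertion weakens when $c$ decreases, so we may treat them separately.
Part (i) follows from \eqref{eq:GZ} and Theorem~\ref{thm:rigidity}. For the
others, assume $\Phi\triangleq\Phi_1(\C)>0$. By Theorem~\ref{thm:rigidity} with
$\varepsilon=1/2$, there is $c_2>0$ with the following property for large $n$.
If $\Phi\leq e^{c_2n}$, then some perfect code $\Pcode$ satisfies
\begin{equation}
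\label{eq:D}
 2\leq D\triangleq|\C\mathbin\triangle\Pcode|\leq2\Phi/V.
\end{equation}
In that case we use \eqref{eq:energy} with $\tau=\one_\C-\one_\Pcode$, so that
$\|\tau\|_2^2=D$.

For (ii), put $\Lambda\triangleq\log(2+\Phi/V)$, and let $c_3>0$ be a small
constant. If $\Lambda>c_3\sqrt n$, the claim follows from \eqref{eq:GZ},
because Lemma~\ref{lem:size} gives $\sigma_{n,q}\geq q^nn^{-2}$ for large $n$.

Suppose that $\Lambda\leq c_3\sqrt n$. Then \eqref{eq:D} applies and
$\log D\leq2\Lambda$. Put $\gamma=1$ for $q=2,3$ and $\gamma=1/2$ for $q=4$.
The set of $y$ for which $0\leq\rho\leq1/(2\log_2D)$ has $\nu$-measure at least
a constant times $(\log D)^{-\gamma}$. On this set $H_\tau(\rho)\geq D/2$ by
Lemma~\ref{lem:energy}. Lemma~\ref{lem:size} gives
$W(k)=O(q^nn^{-\gamma/2})$. Hence, with positive constants $c_4$ and $c_5$
depending only on $q$,
\[
 N^2\Delta(\C)\geq q^nD\bigl(c_4\Lambda^{-\gamma}-c_5n^{-\gamma/2}\bigr)
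 \geq\tfrac12c_4q^nD\Lambda^{-\gamma},
\]
provided $c_3$ is small enough. On the other hand, \eqref{eq:small-A} gives
$\Phi=\|L\tau\|_2^2=O(n\Lambda D)$. Since $\Lambda\geq\log2$, these two bounds
prove (ii).

For (iii), choose $0<c\leq c_2$ with $c(2+\log_2q)<c_0$, where $c_0$ is as in
Lemma~\ref{lem:size}(c). Then \eqref{eq:D} applies and $D\leq e^{cn}$. The
interval $2\leq y\leq4$ has $\nu$-measure $1/2$, and on it
$0\leq\rho\leq1-2/q$. By Lemma~\ref{lem:energy}, $H_\tau(\rho)\geq D^{-\log_2q}$
there. Thus, for large $n$,
\[
 N^2\Delta(\C)\geq\tfrac12q^{n-1}e^{-cn\log_2q}-q^ne^{(c-c_0)n}
 \geq q^ne^{(2c-c_0)n}\geq e^{cn}\sigma_{n,q}\Phi.\qedhere
\]
\end{proof}

\subsection{Sharpness}

For parts (ii) and (iii) of Theorem~\ref{thm:sharp}, we switch two intersecting
components of a Hamming code at the same time. The result is a signed tiling
whose exceptional set is much smaller than its distance from any perfect code.
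In this subsection words are vectors over $\mathbb F_q$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\Pcode$ be the Hamming code. Its parity-check columns $h_1,\ldots,h_n$
represent the points of $\mathrm{PG}(m-1,q)$, and all its nonzero dual words
have weight $k$.

(i) Replace $h_n$ by the zero column. The resulting code $\C$ has $N$ words and
is not perfect, and its nonzero dual words have weight $k-1$ or $k$. By
\eqref{eq:parseval}, $N^2\Delta(\C)=(a/q^2)\Phi_1(\C)$. Now apply
Lemma~\ref{lem:size}(a).

(ii) We first recall two facts about components; see \cite{EV,PV}. Let $e_i$ be
the $i$th unit vector, and let $\mathcal R_i$ be the span of the weight-three
codewords whose support contains $i$. A word of weight two whose support
contains $i$ is adjacent to such a codeword. Hence $\mathcal R_i+B(0,1)$ is
invariant under translation by $e_i$, that is,
$L\one_{\mathcal R_i}=L\one_{\mathcal R_i+e_i}$.

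Next put $Z\triangleq\mathcal R_1\cap\mathcal R_2$. The line through $h_1$ and
$h_2$ lies in $(q^{m-2}-1)/(q-1)$ planes. In each plane, scale the columns off
this line to the form $v+\alpha h_1+\beta h_2$, so that they form a $q\times q$
grid. The lines through $h_1$ meet the grid in its rows, and the lines through
$h_2$ meet it in its columns. Words of $\mathcal R_1$ have zero row sums, and
words of $\mathcal R_2$ have zero column sums. The codewords that vanish on all
grids form a space of dimension $q-1$. Therefore
\[
 j\triangleq\dim Z\leq(q-1)^2\,\frac{q^{m-2}-1}{q-1}+q-1=k-\frac kq.
\]

The function
\[
 F\triangleq\one_\Pcode+\sum_{i=1}^2
 \bigl(\one_{\mathcal R_i+e_i}-\one_{\mathcal R_i}\bigr)
\]
is a signed tiling. It equals $-1$ on $Z$ and takes values in $\{0,1\}$
elsewhere. Let $\Pcode'$ be any perfect code. Then $\one_{\Pcode'}-F$ is
nonzero at every point of $Z$, and it is $(k-1)$-null by Lemma~\ref{lem:null}.
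Fixing an information set of $Z$ gives $|Z|$ disjoint subcubes of codimension
$j$, each meeting $Z$. The restriction to each is nonzero and $(k-1-j)$-null.
Lemma~\ref{lem:null} now gives
\begin{equation}
\label{eq:far}
 |\supp(\one_{\Pcode'}-F)|\geq|Z|\,2^{k-j}.
\end{equation}

Whenever $Z\subseteq Z'\subseteq\mathcal R_2$, the function
$F+\one_{Z'}-\one_{Z'+e_2}$ is the indicator of an $N$-word code $\C$. Take
$Z'=Z$. Then $\Phi_1(\C)=\|L\one_Z-L\one_{Z+e_2}\|_2^2\leq2V|Z|$, while
\eqref{eq:far} gives $\dist(\C)\geq|Z|(2^{k/q}-2)>0$. This proves (ii).

(iii) For $q=2$, the $k-1$ lines through $h_2$ give a basis of $\mathcal R_2$.
Those not through $h_1$ form $k/2-1$ pairs, one in each of the planes above. A
word of $Z$ uses both lines of a pair or neither. Let $Z'$ consist of the words
of $\mathcal R_2$ that obey this rule for $k/4$ chosen pairs. Then
$\tau=\one_{Z'}-\one_{Z'+e_2}$ is a tensor product of one factor
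$\one_{0}-\one_{1}$, of $k/4$ factors $\one_{0000}+\one_{1111}$, and of $k/2-1$
factors $\one_{00}-\one_{11}$. For $|\rho|\leq1$ it follows that
\[
 H_\tau(\rho)=2^{3k/4}(1-\rho)(1+\rho^4)^{k/4}(1-\rho^2)^{k/2-1}
 \leq2^{3k/4}(1-\rho).
\]
By \eqref{eq:energy}, $N^2\Delta(\C)\leq2^{n-1+3k/4}$. By \eqref{eq:far},
$\dist(\C)\geq2^k-2^{3k/4}\geq2^{k-1}$.
\end{proof}

\section{The Golay parameters}
\label{sec:golay}

Let $\Pcode$ be one of the two Golay codes and let $|\C|=|\Pcode|=N$. Let $K_i$
be the Krawtchouk polynomials, $A_i$ the distance distribution of $\C$ with
$A_0=1$, and $A_w^\bot\triangleq q^nN^{-2}\|\Pi_w\one_\C\|_2^2$. Put
$c_w\triangleq\sum_{i\leq e}K_i(w)$. By \cite[Proposition~3.2]{GZ} and the
MacWilliams identities,
\begin{equation}
\label{eq:golay-spectral}
 q^n\Dtwo(\C)=\sum_{w\geq1}A_w^\bot W(w),\quad
 \frac{q^n\Phi_e(\C)}{N^2}=\sum_{w\geq1}A_w^\bot c_w^2,\quad
 \sum_{w\geq0}A_w^\bot K_i(w)=V_eA_i.
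\end{equation}
The certificates of \cite{GZ} use the distances up to two in the ternary case
and up to four in the binary case. We add distance three in the first case and
the distances $19,\ldots,22$ in the second.

\begin{proof}[Proof of Theorem~\ref{thm:golay}]
Suppose that $p=\sum_ip_iK_i$ has $p_i\geq0$ and $p_iA_i(\Pcode)=0$ for all
$i\geq1$. Suppose also that
\begin{equation}
\label{eq:certificate}
 W(w)\geq p(w)+\sigma c_w^2\quad(1\leq w\leq n),
 \qquad\text{with equality when }c_w=0.
\end{equation}
Then \eqref{eq:golay-spectral} gives
$q^n\Dtwo(\C)\geq V_ep_0-p(0)+\sigma q^n\Phi_e(\C)/N^2$, with equality for
$\C=\Pcode$. This is \eqref{eq:linear}.

In the ternary case, $c_w=\frac92(w-6)(w-9)$ and $K_1=22-3w$. Take
$\sigma=104/3$ and
\begin{align*}
 p(w)&\triangleq28960+246w+(w-6)(w-9)(8874-252w)\\
 &=30764-82K_1+\tfrac29(K_0+K_1+K_2)(7026+84K_1).
\end{align*}
Products of Krawtchouk polynomials have nonnegative Krawtchouk coefficients,
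and $\frac29\cdot7026>82$. Hence all $p_i$ are nonnegative. The degree is
three, while $\Pcode$ has minimum distance five.

In the binary case put $x\triangleq(w-12)^2$, so that
$c_w^2=\frac{16}9x(x-16)^2$. The polynomials
$\widetilde K_i\triangleq K_i+K_{i-1}$ are the Krawtchouk polynomials of length
$24$. In particular,
\[
 \widetilde K_2=2(x-6),\qquad\widetilde K_4=\tfrac23(x^2-34x+99),\qquad
 \widetilde K_{24-i}(w)=(-1)^w\widetilde K_i(w).
\]
Take $\sigma=192.3$ and, with all decimals exact,
\begin{align*}
 p(w)&\triangleq705432+151008x+\tfrac{153056}{15}x(x-16)
 -\one_{\{w\text{ odd}\}}\bigl(2100\widetilde K_2+652\widetilde K_4\bigr)\\
 &=1703313.6+166287.6\,\widetilde K_2+14979.6\,\widetilde K_4
 +326\,\widetilde K_{20}+1050\,\widetilde K_{22}.
\end{align*}
The nonzero distances of $\Pcode$ are $7,8,11,12,15,16,23$ \cite{MS}, so the
conditions on $p_i$ hold. Appendix~\ref{app:golay} verifies
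\eqref{eq:certificate} in both cases.

For the upper bounds, let $\C$ be the linear code whose dual is the image of
$\Pcode^\bot$ under $\xi_1\mapsto\xi_1+\xi_2$. A dual word loses one unit of
weight if $\xi_1=-\xi_2\neq0$, and gains one if $\xi_1=0\neq\xi_2$. The code
$\Pcode^\bot$ is an orthogonal array of strength $2e$ with $e$ nonzero weights.
So the weight distribution for each fixed nonzero $(\xi_1,\xi_2)$ is determined
by its moments of order less than $e$. The counts are
\[
\begin{array}{l|cc|ccc}
 &\multicolumn{2}{c|}{q=3}&\multicolumn{3}{c}{q=2}\\
 \text{weight in }\Pcode^\bot&6&9&8&12&16\\ \hline
 \text{words losing one}&18&36&56&336&120\\
 \text{words gaining one}&36&18&120&336&56
\end{array}
\]
By \eqref{eq:golay-spectral}, the ratio
$N^2(\Dtwo(\C)-\Dtwo(\Pcode))/\Phi_e(\C)$ is $624024/17496=107/3$ for $q=3$,
and $167559168/860160=194.8$ for $q=2$.
\end{proof}

\section{Consequences}
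\label{sec:consequences}

Inequality \eqref{eq:GZ} and the bound $\Phi_1\geq4$ of \cite[Lemma~2.1]{GZ}
give $N^2\Delta\geq4\sigma_{n,q}$ for nonperfect $N$-word codes. The next
statement gains a factor of order $n^{3/2}$ for $q=2,3$, a factor of order
$n^{7/4}$ for $q=4$, and an exponential factor for $q\geq5$.

\begin{corollary}[The discrepancy gap]
Fix $q\geq2$. For admissible $(q,n)$, let $g_{n,q}$ be the minimum of
$N^2\Delta(\C)$ over nonperfect $N$-word codes. There is $c>0$ such that, for
all large admissible $n$,
\[
 cq^n\leq g_{n,q}<2q^{n-1}\quad(q\leq4),\qquad
 g_{n,q}\geq e^{cn}\sigma_{n,q}\quad(q\geq5).
\]
\end{corollary}

\begin{proof}
A nonperfect $N$-word code has $\dist(\C)\geq2$. Hence $\Phi_1(\C)\geq V$ for
large $n$, by Theorem~\ref{thm:rigidity}. The function $u/\log^2(2+u)$ is
bounded away from zero on $u\geq1$, so Theorem~\ref{thm:main}(ii) gives the
lower bound for $q\leq4$. Moving one word of a Hamming code to a neighbor gives
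$H_\tau(\rho)=2(1-\rho)$. Then $N^2\Delta=2q^{n-1}-2W(k)$ by
\eqref{eq:energy}. For $q\geq5$, use Theorem~\ref{thm:main}(iii) if
$\Phi_1\leq e^{cn}$ and \eqref{eq:GZ} otherwise.
\end{proof}

Theorem~\ref{thm:rigidity} also bears on the existence problem. Fix any
alphabet and let $n$ be large. If $G^n$ has no perfect one-error code, then
every packing by radius-one balls misses at least $e^{cn}$ words. A
construction that misses fewer would therefore prove that a perfect code
exists.

\section{Conclusion}

At radius one and large length, a code whose tiling defect is at most $e^{cn}$
is a small modification of a perfect code. This turns the discrepancy excess
into a bound on symmetric difference in that range. It also improves the linear
comparison for codes of small defect.

\paragraph{The threshold}
For $q=2$, Theorem~\ref{thm:sharp}(ii) shows that the constant in
Theorem~\ref{thm:rigidity} cannot exceed $\frac14\log2$. We do not know its
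best value, or the best bound on $\dist(\C)$ above the threshold.

\paragraph{Optimal constants}
The best linear one-error coefficient for $q\geq4$ and growing length remains
open, as do the exact Golay coefficients. We also do not know the least power
of the logarithm that is possible in Theorem~\ref{thm:main}(ii).

\appendix

\section{Evaluation of the one-error coefficient}
\label{app:size}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Write $n=qr+1$ and $k=(q-1)r+1$, and put
\[
 \omega(y)\triangleq\bigl((q^2-(q-1)y)\,y^{q-1}\bigr)^r,\qquad
 d\mu\triangleq\omega\,d\nu,\qquad z\triangleq\frac y{q^2-(q-1)y}.
\]
Then $W(k+j)=\int z^j\,d\mu$ and $a=\int(z^{-1}-1)\,d\mu$. The base of the
power in $\omega$ increases up to $y=q$ and decreases afterwards. Its maximum
$q^q$ is nondegenerate, and $z=1$ there.

For $q\geq5$ the maximum lies outside $[0,4]$, so $W(k-1)/q^n$ is exponentially
small. Both $W(k)$ and $\sigma_{n,q}$ are less than $W(k-1)$. This proves (c).

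For $q=4$, Laplace's method at the endpoint $y=4$ gives
$W(k)\asymp4^nn^{-1/4}$ and $a\asymp4^nn^{-3/4}$. By
\cite[Propositions~3.3 and~4.3]{GZ}, we have $0<W(n)<W(k)$ and
\[
 q^2\sigma_{n,q}=\frac{ra+W(n)-W(k)}{r(r+1)}.
\]
This is asymptotic to $a/r$, which proves (b).

For $q=2,3$, Laplace's method gives $W(k)\asymp q^nn^{-1/2}$. Each ratio in the
definition of $\eta$ is half of a convex combination of second differences of
$W$; see the proof of \cite[Proposition~4.3]{GZ}. To show that $\eta\geq a$, it
therefore suffices to prove
\begin{equation}
\label{eq:second}
 \int(z+z^{-1}-2)z^j\,d\mu\geq2a\qquad(2\leq k+j\leq n-1).
\end{equation}
For $q=2$, the measure $\mu$ is invariant under $z\mapsto z^{-1}$. So
\eqref{eq:second} is an equality for $j=0$, and the general case follows from
$z^j+z^{-j}\geq2$. The same proof in \cite{GZ} gives
$a=\frac2{n-2}\binom{n-1}{(n-1)/2}\asymp2^nn^{-3/2}$.

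For $q=3$ we have $(z^{-1}-1)\omega=(9-2y)\omega'/(2r)$. Restrict to
$[5/2,7/2]$ and integrate by parts. The omitted range and the boundary terms
are exponentially smaller than $W(k)$, so
\[
 a\sim\frac1{2r}\int_{5/2}^{7/2}\frac{18-5y}{y(4-y)}\,d\mu\sim\frac{W(k)}{2r}.
\]
At $y=3$ we have $(\log\omega)''=-2r/3$ and $(\log z)'=1$. Under $\mu/W(k)$,
the density of $\sqrt r\log z$ therefore converges locally uniformly to the
centered normal density $\phi$ of variance $3/2$. Fix $K$ with
$\int_{-K}^Ks^2\phi(s)\,ds>1$. Since $z+z^{-1}-2\geq\log^2z$, the left side of
\eqref{eq:second} is at least
\[
 (1-o(1))\frac{W(k)}r\int_{-K}^Ks^2\cosh\bigl(js/\sqrt r\bigr)\phi(s)\,ds,
\]
uniformly in $j$. This exceeds $2a$ for large $n$, which proves (a).
\end{proof}

\section{The finite Golay certificates}
\label{app:golay}

In the ternary case, $\sigma c_w^2=702(w-6)^2(w-9)^2$. The values of $W$ and of
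the difference $W-p-\sigma c_w^2$ are as follows.
\[
\begin{array}{c|r|r||c|r|r}
 w&W(w)&\text{difference}&w&W(w)&\text{difference}\\ \hline
 1&653808673&652311387&7&19756&486\\
 2&17343526&16529346&8&20020&0\\
 3&1546342&1143072&9&31174&0\\
 4&261424&82620&10&68068&0\\
 5&71878&0&11&184756&21870\\
 6&30436&0&&&
\end{array}
\]

In the binary case, $\sigma c_w^2=\frac{5128}{15}x(x-16)^2$, and both sides of
\eqref{eq:certificate} are invariant under $w\mapsto24-w$. Formula \eqref{eq:W}
gives $W(12)=\binom{22}{11}$ and $W(w+1)/W(w)=(2w-1)/(45-2w)$. For
$w=12,\ldots,17$, both sides of \eqref{eq:certificate} equal
\[
 705432,\quad772616,\quad1016600,\quad1614600,\quad3121560,\quad7443720,
\]
respectively. The remaining weights are covered by the following bounds.
\[
\begin{array}{c|cccc}
 w&18&19&20&21,22,23\\ \hline
 W(w)&22331160&86843400&459029400&>3.5\cdot10^9\\
 p(w)+\sigma c_w^2&<1.9\cdot10^7&<4.3\cdot10^7&<9.3\cdot10^7&<6.1\cdot10^8
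\end{array}
\]

\end{document}
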